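# The Bayesian Max K-Armed Bandit: One Index Policy Approximates the Optimum for All Targets and Horizons under Independent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Max K-Armed Bandit, trials are allocated among $K$ arms and only the best reward counts. We place an arbitrary known prior on the reward distribution of each arm, independently across arms, and compare with the best possible policy. Let $f_N(x)$ be the least probability with which an $N$-trial policy fails to exceed a target $x$. For given $x$ and $N$, an index policy fails with probability at most $f_N(x)$ using fewer than $2N$ trials. Our main result removes the need to know $x$ or $N$. For each $\varepsilon>0$, a single index policy fails after $(1+\varepsilon)N$ trials with probability $O(f_N(x)+e^{-N/2})$, for all $x$ and $N$ at once. The constant depends only on $\varepsilon$, and the factor on $f_N(x)$ tends to 1 as the ratio of budgets grows. We deduce guarantees for cost minimization and, for integrable rewards, for the expected best reward. Examples show that the extra trials, the factor on $f_N(x)$, and independence cannot be dropped.

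## Introduction

Cicirello and Smith (2005) introduced the *Max K-Armed Bandit* to model the allocation of restarts among stochastic search heuristics. They wanted an optimal strategy, and an analysis that did not depend on the form of the reward distributions. To obtain a closed form they assumed Gumbel rewards.

Later guarantees compare a policy with an oracle that knows the best arm, and they restrict the tails. The assumptions include generalized extreme value laws (Streeter & Smith 2006a), second-order Pareto laws (Carpentier & Valko 2014; Achab *et al.* 2017), and a dominant tail (Baudry, Russac, & Kaufmann 2022). Without restrictions, every policy needs asymptotically $K$ times as many trials as the oracle on some instance, at infinitely many horizons (Nishihara, Lopez-Paz, & Bottou 2016).

This leaves the original question open: how should one allocate trials, given what one knows about the arms? We study its Bayesian form. An exact dynamic program must track all $K$ posteriors together. Its solution also changes with the budget and with the quality of solution sought, neither of which need be known when a search begins.

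We show that, for independent priors, one policy approximately solves all of these problems together. It scores each arm separately and follows a fixed cooling schedule. For every target and every horizon, it is comparable to the optimal policy designed for that target and horizon. The constants do not depend on $K$, the priors, or the range of the rewards. The guarantees allow our policy more trials than its competitor, and we show that this is necessary.

## The K-Armed Bandit: Gittins's Analysis

For a discounted sum of rewards and independent priors, it is optimal to give each arm an index computed from its own history and to play the largest (Gittins 1979). Weber (1992) explains the index as the highest price per trial at which playing the arm breaks even. Weitzman (1979) gives a similar rule for a searcher who pays for each trial and keeps the best reward, and Dumitriu, Tetali, and Winkler (2003) treat search among Markov chains. These rules control the expected number of trials. They do not enforce a hard budget.

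Under a hard budget, constant fractions of the optimal value are known for the sum of rewards and for the mean of a finally selected arm (Guha & Munagala 2013; see also Guha 2026). For the best reward, the closest results concern *one-draw arms*, whose value is completely revealed by one trial. Maximization then has approximation schemes (Fu, Li, & Xu 2018; Segev & Singla 2021). Minimization is harder, because small failure probabilities matter (Goel, Guha, & Munagala 2010). For integer values up to $m$, Wang, Gupta, and Williams (2022) come within a constant factor of the best adaptive policy using $O(\log\log m)$ times its budget. They reduce the problem to single targets.

Our index follows Weber's idea of a break-even price, but each trial multiplies the penalty for failure by $e^\lambda$. Indices for exponential utility with a fixed risk parameter appear in Denardo, Park, and Rothblum (2007). Pursuing a rising target was proposed by Streeter and Smith (2006b). Lowering Weitzman's price whenever his rule would stop was proposed as a heuristic by Xie *et al.* (2024). To our knowledge, a guarantee uniform over targets, horizons, and independent priors is new.

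## The Max K-Armed Bandit

Let $M_t$ be the best of the first $t$ rewards, called the *incumbent*, with $M_0=-\infty$. The benchmark is

$$f_N(x)=\inf_\pi P(M_N^\pi\le x),\tag{1}$$

where $\pi$ ranges over all adaptive, randomized policies. The competitor $\pi$ may depend on the priors, on $N$, and on $x$.

The analysis has three steps. We first state the model and a one-arm stopping problem. We then treat a single target. Last, we treat all targets and horizons together.

### Payoff Distribution Assumptions

Arm $i$ has an unknown distribution $F_i$ on $\mathbb R$, drawn from a known prior. The $F_i$ are independent, and the priors are otherwise arbitrary. Given the $F_i$, each arm holds a stack of independent draws from its distribution, and a trial reads the next entry.

For an arm with history $s$, write $P_s$ for the conditional law of its unread entries $Y_1,Y_2,\dots$. Put $Y_t^*=\max_{u\le t}Y_u$. A *rule* is a stopping time for these entries.

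**Replay.** We compare two policies by running them on the same stacks, one after the other. An entry read by the second policy is *old* if the first read it, and *new* otherwise. Together the two runs uncover each stack sequentially. Hence, given everything uncovered, the arms are independent, and each has law $P_s$, where $s$ is its uncovered prefix. Each policy acts only on the entries it reads, so either may be taken to run first.

**Blocks.** For a target $x$, a price $\lambda\ge0$, and a look-ahead $k\ge1$, define

$$\varphi_k(s,x,\lambda)=\min_{1\le\tau\le k}E_s\big[e^{\lambda\tau}\mathbf 1\{Y_\tau^*\le x\}\big].\tag{2}$$

With $\varphi_0=1$, backward induction gives

$$\varphi_k(s,x,\lambda)=e^\lambda E_s\big[\mathbf 1\{Y_1\le x\}\min(1,\varphi_{k-1}(sY_1,x,\lambda))\big].\tag{3}$$

A reward above $x$ is a *hit*. A *block* executes the minimizing rule. It makes at least one trial and stops at a hit. After $t$ misses, it continues exactly when $\varphi_{k-t}<1$ at the current history.

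Suppose $\varphi_k\le1$ when the block starts. Then, just before any of its trials, the number $\rho$ of trials remaining in the block satisfies

$$E\big[e^{\lambda\rho}\mathbf 1\{\text{these }\rho\text{ trials miss}\}\mid\text{past}\big]\le1.\tag{4}$$

In a replay, the old entries of a block precede its new ones. When a new entry is about to be read, the block has seen the whole uncovered prefix of its arm. So (4) holds at that moment, conditionally on everything uncovered.

The opposite inequality passes from single arms to arbitrary policies.

**Lemma 1** *Suppose $\varphi_{k_i}(s_i,x,\lambda)\ge1$ for every arm $i$. If a policy makes a random number $n$ of further trials, at most $k_i$ on arm $i$, then*

$$E\big[e^{\lambda n}\mathbf 1\{\text{these trials miss}\}\big]\ge1.$$

**Proof** Multiply $e^{\lambda t}\mathbf 1\{\text{the first }t\text{ trials miss}\}$ by $\prod_i\min(1,\varphi)$, where each $\varphi$ is evaluated at that arm's current history and remaining allowance. By (3) and independence, this process is a submartingale. It starts at 1, and the product over arms never exceeds 1. Apply optional stopping. ∎

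### The Single-Target Case

**Theorem 1** *The Single-Target Index Theorem: For independent priors and given $x$ and $N$, the following index policy uses at most $2N-1$ trials and fails to exceed $x$ with probability at most $f_N(x)$.*

If some arm is certain to hit at its first trial, play it. Otherwise, the index of an arm with history $s$ of length $|s|<N$ is the price $\lambda$ that solves

$$\varphi_{N-|s|}(s,x,\lambda)=1.\tag{5}$$

The policy chooses an arm of largest index and runs its block at that price, with look-ahead $N-|s|$. It repeats until there is a hit, or until a block ends with at least $N$ trials made in total.

**Proof** Unless a hit is certain, the left side of (5) is positive, continuous, and strictly increasing to infinity in $\lambda$. It is at most 1 at $\lambda=0$, so the index is well defined. A block that misses ends with $\varphi\ge1$ at its own price. The prices of successive blocks therefore never increase. If the policy fails, every arm has $\varphi\ge1$ at the last price $\Lambda$.

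Let $\pi$ make $N$ trials. Let $B$ and $B^*$ be the events that our policy and $\pi$, respectively, fail. Let $n$ count the entries read only by our policy, and $n^*$ those read only by $\pi$. On $B$ we make at least $N$ trials, so $n\ge n^*$.

Run our policy first. Lemma 1, applied to the new trials of $\pi$, gives

$$P(B)\le E\big[e^{\Lambda n^*}\mathbf 1_{B\cap B^*}\big]\le E\big[e^{S}\mathbf 1_{B\cap B^*}\big],\tag{6}$$

where $S$ is the sum of the prices of our $n$ unshared trials.

Now run $\pi$ first. Applying (4) block by block gives

$$E\big[e^{S}\mathbf 1\{\text{our new trials miss}\}\mid\text{the run of }\pi\big]\le1.$$

So the right side of (6) is at most $P(B^*)$. Take the infimum over $\pi$. ∎

### Generalization to All Targets and Horizons

**Theorem 2** *The Simultaneous Index Theorem: For every $\varepsilon>0$ there is a constant $C=C(\varepsilon)$ for which the cooling policy below, which uses only $\varepsilon$ and the priors, has the following property. For all $K$, all independent priors, all real $x$, and all integers $N\ge1$ and $T\ge(1+\varepsilon)N$,*

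$$P(M_T\le x)\le\Big(1+C\,\frac{\ln 2c}{c}\Big)f_N(x)+Ce^{-T/2}P(M_1\le x),\qquad c=\frac TN.\tag{7}$$

Put

$$\beta=\min\{2,(1+\varepsilon)^{1/4}\},\qquad\delta=\beta-1,\qquad a=\frac{\ln(\beta/\delta)}{\delta}.$$

The policy works in stages $j=0,1,\dots$, with price and look-ahead

$$\lambda_j=\beta^{-j},\qquad D_j=\lceil a/\lambda_j\rceil.\tag{8}$$

Thus $a\le\lambda_jD_j\le a+1$. In stage $j$, the index of an arm is its *level*,

$$\sigma_j(s)=\inf\{x:\varphi_{D_j}(s,x,\lambda_j)\ge1\}.\tag{9}$$

This is the highest target that the arm can pursue while breaking even at the current price.

**The cooling policy.** In stage $j$, while some arm has a level above the incumbent, choose an arm of highest level $\sigma$. Run its block with price $\lambda_j$ and look-ahead $D_j$, counting any reward *at least* $\sigma$ as a hit. When no level exceeds the incumbent, go to stage $j+1$. If all remaining stages are empty, play arbitrarily.

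We check that these blocks satisfy (4). Write $\varphi(x)=\varphi_{D_j}(s,x,\lambda_j)$, and let $\varphi^-$ be defined with "$<x$" in place of "$\le x$". The function $\varphi$ is nondecreasing, tends to 0 at $-\infty$, and exceeds 1 for large $x$. Hence $\sigma$ is finite. The $Y_t$ have a common marginal law, so for $x<y$,

$$0\le\varphi(y)-\varphi(x)\le D_je^{\lambda_jD_j}P_s(x<Y_1\le y).$$

The same bound holds for $\varphi^-(y)-\varphi(x)$, with the open interval. Taking limits at $\sigma$ yields

$$\varphi^-(\sigma)\le1\le\varphi(\sigma).\tag{10}$$

The first inequality gives (4).

The proof of Theorem 2 needs two lemmas. Both use the fact that an arm's rewards are independent draws from one distribution. The first says that a short look-ahead loses only a factor $\beta$ in price.

**Lemma 2** *Let $\lambda>0$ and let $D\ge a/\lambda$ be an integer. If $\varphi_D(s,x,\lambda)\ge1$, then $\varphi_k(s,x,\beta\lambda)\ge1$ for every $k$.*

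**Proof** Condition on the arm's distribution $F$, and write $F(x)=e^{-h}$. For a bounded rule $\tau\ge1$ and any price $\mu$,

$$E\big[e^{\mu\tau}\mathbf 1\{Y^*_\tau\le x\}\mid F\big]=\widetilde E\big[e^{(\mu-h)\tau}\big].$$

Under $\widetilde E$, the entries are drawn from $F$ conditioned to be at most $x$. If $h=\infty$, both sides are read as 0.

For all $t\ge1$ and $h\in[0,\infty]$, we claim that

$$e^{(\beta\lambda-h)t}-1\ \ge\ \beta\big(e^{(\lambda-h)\min(t,D)}-1\big).\tag{11}$$

There are four cases.

1. If $h\le\lambda$, use $\beta\lambda-h\ge\beta(\lambda-h)\ge0$ and $e^{\beta y}-1\ge\beta(e^y-1)$.
2. If $\lambda<h\le\beta\lambda$, the left side is nonnegative and the right side is negative.
3. If $h>\beta\lambda$ and $t\le D$, the left side is at least $e^{(\lambda-h)t}-1$. This is negative, so multiplying it by $\beta$ lowers it.
4. If $h>\beta\lambda$ and $t>D$, the right side is at most $\beta(e^{-\delta a}-1)=-1$.

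Set $t=\tau$, take $\widetilde E$, and average over $F$. The right side becomes nonnegative, because $\min(\tau,D)$ is a rule of length at most $D$. So the left side does too. ∎

The second lemma says that a stage at price $\lambda$ lasts about $1/\lambda$ trials, with a tail that decays almost as fast as $e^{-\lambda n}$.

**Lemma 3** *There is a constant $G=G(\beta)\ge1$ with the following property. Suppose another policy has uncovered some entries in advance, possibly none. Let $n_j$ be the number of new trials in stage $j$. Conditionally on everything uncovered before that stage,*

$$E\big[e^{\lambda_jn_j/\beta}\big]\le G.$$

**Proof** Write $\lambda=\lambda_j$ and $D=D_j$. Choose $\gamma\in(0,1)$ and an integer $\ell\ge2$, depending only on $\beta$, so that

$$\kappa:=(1-\gamma)\Big(1-\frac1\ell\Big)-\frac{\ln2}{\ell a}>\frac1\beta.$$

Divide the new trials of the stage into consecutive windows of length $L=\ell D$. Call a window *quiet* if it is completed and contains no hit. We bound the numbers of quiet windows and of windows with hits separately.

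*Quiet windows.* From the start of a window, count new trials by $t$ and observe $e^{\lambda t}\mathbf 1\{\text{they all miss}\}$ at the ends of blocks. By (4), this is a nonnegative supermartingale starting at 1. Blocks have length at most $D$, so a quiet window makes it reach $e^{\lambda(L-D)}$. By the maximal inequality, each window is quiet with conditional probability at most $e^{-\lambda(L-D)}$.

A union bound over sets of windows shows that at least $(1-\gamma)W$ of the first $W$ windows are quiet with probability at most

$$2^We^{-(1-\gamma)W\lambda(L-D)}\le e^{-\kappa\lambda LW}.$$

Here we used $\lambda L\ge\ell a$.

*Windows with hits.* A block is run on an arm of highest level. After a hit, the incumbent is therefore at least the level of every other arm, and the rest of the stage uses only the arm that hit. Moreover, every hit strictly exceeds all rewards that our policy has read before it.

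Condition on the past through the first window containing a hit, and on the distribution of that arm. Cut its unread entries into groups of $L$. The group maxima are independent and identically distributed. A later window can contain a hit only if its group sets a strict record among these maxima.

With ties broken at random, the events that the $w$-th term of such a sequence is a record are independent and have probabilities $1/w$ (Rényi 1962). So at least $k$ records occur among $W$ terms with probability at most $H_W^k/k!$, where $H_W=\sum_{w\le W}1/w$.

*Combining the bounds.* If $W$ windows are completed, then either at least $(1-\gamma)W$ are quiet, or at least $\lfloor\gamma W\rfloor+1$ contain hits. Hence

$$P(n_j\ge WL)\le e^{-\kappa\lambda LW}+\frac{H_W^{\lfloor\gamma W\rfloor}}{\lfloor\gamma W\rfloor!}.\tag{12}$$

The last term decays faster than any exponential in $W$. In particular, the stage ends almost surely. Since $\kappa>1/\beta$ and $\ell a\le\lambda L\le\ell(a+1)$, the sum

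$$\sum_{W\ge0}e^{\lambda L(W+1)/\beta}P(n_j\ge WL)$$

is bounded by a constant depending only on $\beta$. This sum bounds the required expectation. ∎

**Proof of Theorem 2** Fix $x$ and an $N$-trial policy $\pi$. Let $B^*$ be the event that $\pi$ fails to exceed $x$, and put $f=P(B^*)$. Let $T_j$ be our total number of trials at the end of stage $j$. Let $B_j$ be the event that our incumbent is then at most $x$.

Compare $\pi$ with our run through stage $j$. As before, let $n$ count the entries read only by us, and $n^*$ those read only by $\pi$. Then

$$T_j=n+N-n^*,\qquad 0\le n^*\le N.$$

Run our policy first. On $B_j$, every level is at most $x$. By (10) and Lemma 2, every arm has $\varphi_N(s,x,\beta\lambda_j)\ge1$. Lemma 1 gives

$$E\big[e^{\beta\lambda_jn^*}\mathbf 1_{B^*}\mid\text{our run through stage }j\big]\ge1\quad\text{on }B_j.\tag{13}$$

In particular,

$$P(B_j)\le e^{\beta\lambda_jN}f.\tag{14}$$

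Now run $\pi$ first, and let $0\le\theta\le\lambda_j/\beta$. By Lemma 3 and Jensen's inequality, the new trials of stage $l\le j$ have conditional exponential moment $E[e^{\theta n_l}]\le G^{\lambda_j/\lambda_l}$. Multiplying over stages gives

$$E\big[e^{\theta n}\mid\text{the run of }\pi\big]\le G^{1+1/\beta+1/\beta^2+\cdots}=G^{\beta/\delta}.\tag{15}$$

Since $\theta T_j+\beta\lambda_jn^*\le\theta n+\beta\lambda_jN$, inequalities (13) and (15) yield

$$E\big[e^{\theta T_j}\mathbf 1_{B_j}\big]\le E\big[e^{\theta T_j+\beta\lambda_jn^*}\mathbf 1_{B^*}\big]\le G^{\beta/\delta}e^{\beta\lambda_jN}f.\tag{16}$$

Take $\theta=\lambda_{j+1}/\beta=\lambda_j/\beta^2$. Apply Lemma 3 to stage $j+1$, with nothing uncovered in advance, and then use Markov's inequality. Because $N\le T/\beta^4$, we obtain

$$P(B_j,\ T_{j+1}>T)\le G^{1+\beta/\delta}e^{-b\lambda_jT}f,\qquad b=\delta/\beta^3.\tag{17}$$

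Let $J$ be the least $j\ge0$ with $b\lambda_jT\le\ln2c$. Splitting according to the stages completed by trial $T$ gives

$$P(M_T\le x)\le P(B_J)+\sum_{j<J}P(B_j,\ T_{j+1}>T)+P(M_1\le x,\ T_0>T).\tag{18}$$

We bound the three terms in turn.

By (14), the first is at most $f\exp\big(\frac\beta b\cdot\frac{\ln2c}{c}\big)$. Since $(\ln 2c)/c\le1$, this is at most $\big(1+O_\varepsilon(\frac{\ln2c}{c})\big)f$.

For $j<J$ we have $b\lambda_jT>\beta^{J-1-j}\ln2c$. By (17), the second term is at most

$$G^{1+\beta/\delta}f\sum_{i\ge0}(2c)^{-\beta^i}=O_\varepsilon(1/c)\,f.$$

For the third, uncover our first trial in advance, so that $T_0=1+n_0$. Lemma 3 bounds this term by $Ge^{-T/\beta}P(M_1\le x)$, and $\beta\le2$.

Adding the three bounds and taking the infimum over $\pi$ proves (7). ∎

## Exploration Strategy

The cooling policy starts with targets that can be reached in a few trials. Each reduction in price permits longer experiments and more ambitious targets. It needs no separate exploration rule, because (2) already credits an uncertain arm with the option of abandoning it after poor results.

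Every computation concerns one arm. Within a stage, only the level of the arm just played changes. The guarantee at trial $T$ uses only stages $0,\dots,J$, where $J=O_\varepsilon(\log 2T)$ and $D_J=O_\varepsilon(T)$. Running these stages for up to $T$ trials takes $O_\varepsilon(T+K\log 2T)$ level computations.

If rewards take $d$ values, a history can be summarized by its counts. Given the predictive probabilities, one level is then found by applying (3) to at most $(D_j+1)^d$ count vectors for each of $d$ targets. For fixed $d$, the work is polynomial in $T$ and $K$. For general priors, the result is a reduction to one-arm stopping problems, and we make no claim about their complexity.

## Cost Minimization

**Problem Formalization:** In scheduling, a restart returns a solution with a nonnegative cost, such as weighted tardiness or makespan. We model the cost of the best solution as $g(M_T)$, where $g\ge0$ is nonincreasing.

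**Results:** The cooling policy does not need to know $g$.

**Corollary 1** *In the setting of Theorem 2, for every nonincreasing $g\ge0$ and every $N$-trial policy $\pi$,*

$$E\,g(M_T)\le\Big(1+C\,\frac{\ln2c}{c}\Big)E\,g(M_N^\pi)+Ce^{-T/2}E\,g(M_1).\tag{19}$$

**Proof** Inequality (7) holds with $P(M_N^\pi\le x)$ in place of $f_N(x)$. By taking limits, it also holds for open lower half-lines and for the whole line. Each nonempty set $\{g>y\}$ has one of these forms. Integrate over $y\ge0$. ∎

Suppose costs lie in $[1,m]$. Then $(1+\varepsilon)N+O(1+\log m)$ trials give a constant-factor approximation to the optimal $N$-trial cost. For $0<\eta\le1/2$, a factor $1+\eta$ is reached with

$$O\big(N\eta^{-1}\log(1/\eta)+\log(m/\eta)\big)$$

trials. Thus the range enters the budget additively. In Wang, Gupta, and Williams (2022) it multiplies the budget by $O(\log\log m)$, and the arms are one-draw arms. Their result allows unequal trial costs, which ours does not, and their budget can be smaller when $N$ is small relative to $\log m$.

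## The Expected Best Reward

**Problem Formalization:** The objective of Cicirello and Smith is $E\,M_N$. An approximation ratio for this quantity changes when a constant is added to all rewards. We instead measure the error against the spread of the competitor's best reward. For a single Gumbel arm, that spread stays constant while the expectation grows like $\ln N$.

**Results:** Very rare, large rewards can affect the expectation, so we add a second phase to pursue them.

**Theorem 3** *The Expected Best Reward Theorem: Suppose the priors are independent and each arm's reward is integrable under its prior. Given $N$ and $q\ge0$, run the cooling policy with $\varepsilon=1$ for $2N$ trials, and then run $q$ of the rounds defined below. This uses at most $2(q+1)N$ trials. Let $M$ be its best reward. For any $N$-trial policy with best reward $M^*$ and mean $\mu=E\,M^*$,*

$$\mu-E\,M\le C_0\,2^{-q}\Big(E|M^*-\mu|+e^{-N}E(\mu-M_1)^+\Big),\tag{20}$$

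*where $C_0$ is an absolute constant.*

A round uses additive break-even prices, as in Weber (1992). Each arm receives an allowance of $N$ trials. For an arm with remaining allowance $k\ge1$, and incumbent $y$, put

$$w_k(s,y,r)=\max_{1\le\tau\le k}E_s\big[(Y_\tau^*-y)^+-r\tau\big],\qquad w_0=0.$$

The arm's *rate* is the unique $r\ge0$ at which $w_k$ vanishes. Choose an arm of largest rate $r$. Play it once, and continue while $w$ is positive at this same $r$, with the history, incumbent, and allowance updated. Repeat until the round has used at least $N$ trials. A round uses fewer than $2N$.

**Proof** Let $d$ and $d'$ be the values of $\mu-E[\text{incumbent}]$ before and after a round.

When play on an arm stops, it has $w\le0$ at the rate just used. Raising the incumbent cannot raise the rate of another arm. So the chosen rates never increase. Let $R$ be the last one. Each visit to an arm has expected gain equal to its rate times its expected length. Hence

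$$d-d'\ge N\,E\,R.$$

Now replay the competitor. Conditionally on the other stacks and its random choices, its number of new trials on one arm is a rule bounded by that arm's remaining allowance. Every arm has $w\le0$ at rate $R$. Summing the possible improvements over arms gives

$$d'\le E(M^*-\text{incumbent})^+\le N\,E\,R.$$

Therefore $d'\le d/2$.

Before the first round, $d\le E(\mu-M_{2N})^+$. Bound this by Corollary 1 with $g(y)=(\mu-y)^+$, and apply $q$ halvings. ∎

## Limits of the Guarantee

**Theorem 4** *The following hold even for policies that know $N$.*

1. *Extra trials are needed. For $N>100$, there are two known distributions for which every $N$-trial policy has a target $x$ with $P(M_N\le x)\ge\frac{\sqrt N}{40}f_N(x)$ and $f_N(x)\ge0.9^N$.*
2. *The factor cannot be 1. For each integer $c\ge1$ there is $\eta>0$ such that, for every $N$, there are known distributions for which every policy has a target with $P(M_{cN}\le x)\ge f_N(x)+\eta$.*
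3. *Independence is needed. For each $A\ge1$ and integer $c\ge1$ there is $\eta>0$ such that, for every $N\ge2$, there is a dependent prior under which every policy has a target with $P(M_{cN}\le x)\ge Af_N(x)+\eta$.*

In each case the gap exceeds the last term of (7) for large $N$.

**Proof** All rewards not specified below are 0.

*Part 1.* Put $u=1-N^{-1/2}$, $q_1=0.9$, and $q_2=q_1/u$. Arm $i$ pays $i$ with probability $1-q_i$. Then $f_N(0)=q_1^N$ and $f_N(1)=q_2^N$.

Fix the policy's random choices, and let $n$ be its number of trials on arm 1 along the all-zero history. Then

$$P(M_N\le0)=u^{-(N-n)}f_N(0).$$

Summing over the trial of arm 1 that produces the first nonzero reward gives

$$P(M_N\le1)\ge\sum_{k=1}^n0.1\,q_1^{k-1}q_2^{N-k}\ge0.1\sqrt N\,(1-u^n)f_N(1).$$

If $n\le N/2$, the first ratio is at least $\sqrt N/20$. If $n>N/2$, the second is. One of these cases has probability at least $1/2$.

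*Part 2.* Take $L=8c$ arms, with arm $i$ paying $i$ with probability $L^{-i}/N$. Some arm $i$ receives at most $N/8$ trials in expectation. Thus

$$P(M_{cN}\ge i)\le L^{-i}/8+cL^{-i-1}=L^{-i}/4.$$

Giving $N$ trials to arm $i$ reaches $i$ with probability at least $L^{-i}/2$. Take $x=i-1$ and $\eta=L^{-L}/4$.

*Part 3.* Let $L=2\cdot4^c$. Draw $Z\in\{1,\dots,L\}$ with positive probabilities satisfying $P(Z=i)\ge4A\,P(Z<i)$. There are $L$ groups of $N$ arms. In each group $i\le Z$, one uniformly chosen arm always pays $i$. Trying every arm of group $i$ shows that $f_N(i-1)\le P(Z<i)$.

Consider a reference model in which each arm of group $i$ is, independently with probability $1/N$, an arm that always pays $i$. Given any value of $Z$, a history of $cN$ trials is at most $(1-1/N)^{-cN}\le4^c$ times as likely as in the reference model. The events $\{M_{cN}=i\}$ are disjoint, so

$$\sum_iP(M_{cN}=i\mid Z=i)\le4^c.$$

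Some term is at most $1/2$. For that $i$,

$$P(M_{cN}\le i-1)\ge\tfrac12P(Z=i)\ge Af_N(i-1)+\tfrac14P(Z=1).\qquad∎$$

## Conclusions

Under known independent priors, the Max K-Armed Bandit has an approximate index solution with no assumption on the form of the reward distributions. For one target and horizon, doubling the budget suffices to match the optimum outright. For all targets and horizons together, a geometric cooling schedule with any fixed percentage of extra trials matches the optimal failure probability up to a constant factor and an exponentially small term.

These are approximation guarantees, and the exact optimal policy remains undetermined. Our constants are large, mainly because of the record count in Lemma 3, and we report no experiments. We also do not know whether a fixed multiple of $N$ trials lets an index policy match the optimal expected best reward with no error at all.
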